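# Beyond MergeRUCB: The Limits of Large-Scale Online Ranker Evaluation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online ranker evaluation asks which of $K$ rankers wins interleaved comparisons against all the others. MergeRUCB finds this ranker with a regret bound proportional to $K/\Delta_{\min}^2$, where $\Delta_{\min}$ is the smallest nonzero gap between two rankers. Known lower bounds concern an abstraction in which only wins and losses are observed. A search engine also sees the rankings and the clicks, and it can display any page. We determine how much this helps when users read top-down and pages have a fixed length $n\ge3$.

Suppose each query has $M$ candidate documents and each click is credited to the ranker that placed the document. Put $A=\min\{K,M^n\}$ for probabilistic interleave and $A=\min\{K,M^{\lceil n/2\rceil}\}$ for team draft. For $M$ above a constant, a known lower bound $\Delta\le c/\ln K$ on the gaps, and failure probability $\delta\le\min\{1/16,1/A\}$, the optimal worst-case regret is $\Theta(A\ln(K/\delta)/\Delta)$. Identifying the winner takes $\Theta(A\ln(K/\delta)/\Delta^2)$ impressions, even with arbitrary multileaving or counterfactual methods.

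We also characterize, up to constant scaling, the preference matrices that interleaving can produce. In particular, the largest gap by which $K$ rankers can be pairwise separated is $\Theta(1/\ln K)$.

**Categories and Subject Descriptors:** H.3.3 [Information Storage and Retrieval]: Information Search and Retrieval

**Keywords:** Interleaving; dueling bandits; lower bounds

## 1. INTRODUCTION

A search engine can compare two rankers by mixing their results on one page and observing whose documents are clicked. Finding the best of $K$ rankers in this way is usually modeled as a *dueling bandit problem* [24]. Zoghi, Whiteson and de Rijke [25] designed *mergeRUCB* for large $K$. With its tuning parameters fixed, its regret after $T$ steps is, with probability $1-\delta$,

$$\mathcal O\!\left(\frac{K\ln(KT/\delta)}{\Delta_{\min}^2}\right).\tag{1}$$

Later work reduced the dependence on the gaps [21], and the factor $K$ is unavoidable for dueling bandits [12, 24].

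This does not settle how far (1) can be improved *for ranker evaluation*, because the abstraction omits two things. First, rankers share documents. A page built for two rankers carries information about others, which multileaving and counterfactual methods try to exploit. When rankers far outnumber candidate documents, one might hope to pay per document rather than per ranker. Second, the preference matrix is generated by an interleaving method, so it need not be arbitrary.

We show that the first hope fails in the worst case. Under probabilistic interleave, the cost stays linear in $K$ until $K$ reaches the number of possible pages, up to a factor depending on the page length. Only then does it become logarithmic. We also show that interleaving forces near ties, so (1) hides a growing factor.

For fixed page length $n\ge 3$ and the model of §2, our contributions are:

1. A lower bound for every evaluator, whatever pages it displays (cf. §5.1). For sufficiently many candidates and small gaps and failure probability, it holds under every cascade click model that favors relevant documents. For team draft we also require that non-relevant documents are never clicked.
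2. An algorithm that uses only pairwise interleaving and matches this bound, apart from a $\ln\ln$ term when the gap is unknown (cf. §4 and §5.2).
3. A characterization of realizable preference matrices up to constant scaling (cf. §5.3). It shows that, under the assumptions of [25], the factor $K/\Delta_{\min}^2$ in (1) is always $\Omega(K\ln^2K)$.

## 2. PROBLEM SETTING

**Queries and users.** There are $K\ge2$ rankers $\rho_1,\dots,\rho_K$. A *query* consists of their rankings $\sigma_1,\dots,\sigma_K$ of $M\ge n$ documents, together with a hidden *reaction* to each document: skip, click and continue, or click and leave. A *page* is an ordered list of $n$ distinct documents. The user reads it from the top and reacts accordingly. A *problem* is a distribution over queries, sampled independently at each time-step.

In a *cascade problem*, the reactions come from hidden relevance labels $x\in\{0,1\}^M$, which may have any joint distribution with the rankings. Given labels and rankings, the reactions are independent. Document $d$ is clicked with probability $\lambda_{x_d}$, and after this click the user leaves with probability $s_{x_d}$. The numbers $\lambda_0,\lambda_1,s_0,s_1$ form the *click model*. The perfect, navigational and informational models used in [25], restricted to their two extreme relevance grades, have this form with $\lambda_1>\lambda_0$. The perfect model has $\lambda_0=0$.

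**Interleaving.** To compare $\rho_i$ with $\rho_j$, draw an *assignment* $a\in\{\pm1\}^n$ and fill the page from the top. Position $k$ is filled by $\rho_i$ if $a_k=1$ and by $\rho_j$ otherwise. We consider two methods.

- In *probabilistic interleave* (PI) [8], the signs are independent and fair. A ranker draws an unplaced document with probability proportional to $\mathrm{rank}^{-\tau}$, for a fixed $\tau>1$.
- In *team draft* (TD) [19], each of the position pairs $(1,2),(3,4),\dots$ independently receives opposite signs in random order. A leftover position receives a fair sign. A ranker places its best unplaced document.

Let $r$ be the largest number of positions one side can fill, so $r=n$ for PI and $r=\lceil n/2\rceil$ for TD. Put

$$A=\min\{K,M^r\}.$$

The *outcome* is $Y=\operatorname{sign}\big(\sum_{k\text{ clicked}}a_k\big)$, with $\operatorname{sign}(0)=0$. If ties are broken by a fair coin, then $\rho_i$ wins with probability $\frac12+\Delta_{ij}$, where $\Delta_{ij}=\mathbf EY/2$. The *gap matrix* $[\Delta_{ij}]$ is skew-symmetric.

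PI is often used with $Y$ averaged over the assignments given the page, which leaves $\mathbf EY$ unchanged. Taking the sign of that average is a different rule, which we do not treat.

**Evaluators and regret.** At each step an *evaluator* sees all $K$ rankings, and nothing else about the query. It either interleaves two rankers, possibly equal, or displays a *free page* of its own choosing. It then sees all clicks.

A *Condorcet winner* is a ranker, say $\rho_1$, with $\Delta_{1j}>0$ for all $j\ne1$. Interleaving $\rho_i$ and $\rho_j$ costs $(\Delta_{1i}+\Delta_{1j})/2$, and the regret $R_T$ is the total cost of the first $T$ steps. When the winner's gaps are assumed to be at least $\Delta$, we charge a free page at least $\Delta/2$, the least that a suboptimal comparison can cost. Our bounds on the number of impressions do not use this convention.

## 3. RELATED WORK

MergeRUCB [25] compares rankers within small batches. Its analysis assumes that only "uninformative" rankers can tie, and that these make up at most a third of all rankers. MergeDTS [13] has a bound of the same form. Saha and Gaillard [21] obtain expected regret $\mathcal O(\sum_{j\neq 1}\ln T/\Delta_{1j})$ assuming only a Condorcet winner. Lower bounds appear in [12, 24] for regret and in [20] for identification. They all assume win–loss feedback, so they do not apply to the evaluators of §2.

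Hofmann et al. [9] reuse PI data for other pairs of rankers by importance sampling. Multileaving [2, 17, 22] compares many rankers on one page. Oosterhuis and de Rijke [18] choose pages to reduce the variance of counterfactual click-through estimates. Their target is a sum over documents, whereas the interleaving outcome is not. We know of no earlier lower bound on finding the interleaving winner that covers all these methods.

Our algorithm combines known ingredients: self-play with expert advice [5], implicit exploration [11, 16], the overlap parameter of McMahan and Streeter [15], and verification of a candidate winner [10]. Its purpose is to show that our lower bound is tight. That bound is related to lower bounds for bandits with expert advice [3, 23], in which the losses can be chosen freely. Here they must be produced by an interleaving method and a prescribed click model. Chaudhuri and Tewari [4] earlier used relevance distributions with equal marginals to prove impossibility results for ranking.

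Our realizability result is an analogue of McGarvey's theorem [14] and of Alon's quantitative version [1]. Forster et al. [6] showed that the sign matrix of a total order has optimal margin $\Theta(1/\ln K)$. Lemma 5 below extends the upper bound on the margin to every tournament. Its proof follows Delsarte's positive-definiteness method for codes, with a test function known from Logan's extremal problem for band-limited functions.

## 4. METHOD

Algorithm 1 uses each impression to update all competing rankers. Let $h$ denote the assignment and page of a comparison. Given the current rankings and the opponent $\rho_j$, let $P_k(h)$ be the probability that interleaving $\rho_k$ with $\rho_j$ produces $h$. This is the probability of the assignment times $n$ known placement probabilities.

Each stage consists of two runs. The first nominates a champion $g$ by self-play (Line 4). In the second, the other rankers play the champion half of the time and each other half of the time. Their games against each other have mean outcome zero, but they keep the weights away from rankers with high regret. The champion is accepted if the others lose by a wide margin (Line 5).

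---

**Algorithm 1** (input: failure probability $\delta$)

1. $\varepsilon\leftarrow1/2$
2. **for** $m=1,2,\dots$ **do**
3. $\quad L\leftarrow\lceil\ln(20Km^2/\delta)\rceil$, $\;T_m\leftarrow AL/\varepsilon^2$, $\;b\leftarrow AL/\varepsilon$, $\;\eta\leftarrow\varepsilon/A$
4. $\quad$ Call Run(none), and let $g$ be a ranker selected most often in that run.
5. $\quad$ **if** Run($g$) $<-12b$ **then** *commit*: interleave $\rho_g$ with itself forever.
6. $\quad\varepsilon\leftarrow\varepsilon/2$

**Procedure** Run($g$)

7. $\mathcal V\leftarrow\{1,\dots,K\}\setminus\{g\}$, $\;w\leftarrow$ uniform on $\mathcal V$, $\;G\leftarrow0$
8. **repeat** $T_m$ times, stopping early once $|G|>12b$:
9. $\quad$ Draw $i,j$ independently from $w$. If $g\ne$ none, replace $j$ by $g$ with probability $1/2$.
10. $\quad$ Interleave $\rho_i$ with $\rho_j$ and observe $h,Y$. Set $G\leftarrow G+Y$ and $\ell\leftarrow(1-Y)/2$.
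11. $\quad$ Set $Q(h)=\sum_{k\in\mathcal V}w_kP_k(h)$, $\;\bar P(h)=\max_{k\in\mathcal V}P_k(h)$ and $\hat\ell_k=\dfrac{\ell\,P_k(h)}{Q(h)+\eta\bar P(h)}$.
12. $\quad$ Multiply each $w_k$ by $e^{-\eta\hat\ell_k}$ and renormalize.
13. **return** $G$

---

## 5. RESULTS AND DISCUSSION

We address three questions:

**RQ1** Can any evaluator avoid the factor $K$ in (1)?

**RQ2** How much of the possible gain is available with pairwise interleaving?

**RQ3** Which gap matrices, and which values of $\Delta_{\min}$, can occur?

Our constructions use two assumptions:

**B1.** We have $n\ge3$, and a click model with $\lambda_1>\lambda_0$ is fixed. For TD, also $\lambda_0=0$.

**B2.** We have $M\ge M_0$.

The constants $M_0$ and $c>0$ depend only on $n$, the interleaving method (including $\tau$) and the click model. The value of $c$ may differ between theorems.

### 5.1 The lower bound

**THEOREM 1.** *Assume B1 and B2. Let $0<\Delta\le c/\ln K$ and $0<\delta\le\min\{1/16,1/A\}$, and put*

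$$T_0=\left\lfloor\frac{cA\ln(K/\delta)}{\Delta^2}\right\rfloor.$$

*There are $K$ cascade problems, each with totally ordered rankers and $|\Delta_{jk}|\ge\Delta$ for all $j\ne k$, such that:*

*(a) Every evaluator that names a winner after $T_0$ steps is wrong with probability greater than $\delta$ on one of them.*

*(b) Every evaluator has $R_{T_0}\ge\Delta T_0/4$ with probability greater than $\delta$ on one of them.*

These problems have no ties, so they satisfy the assumptions of [25]. The evaluator may know the click model, $\Delta$ and the list of problems. For PI, the factor $K\ln(K/\delta)$ is therefore necessary with only $\max\{M_0,\lceil K^{1/n}\rceil\}$ candidate documents.

### 5.2 A matching guarantee

**THEOREM 2.** *Consider any problem with Condorcet winner $\rho_1$, and let $0<\Delta\le\min_{j\ne1}\Delta_{1j}$ and $0<\delta<1$. Put $L_*=\ln(K/\delta)+\ln\ln(80/\Delta)$. With probability at least $1-\delta$, Algorithm 1 commits to $\rho_1$ within $CAL_*/\Delta^2$ steps and*

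$$R_T\le CAL_*/\Delta\qquad\text{for all }T,$$

*where $C$ is an absolute constant. If $\Delta$ is known and $\varepsilon$ is initialized to the largest power of two below $\Delta/40$, the same holds with $L_*=\ln(K/\delta)$.*

In the range of Theorem 1, with $\Delta$ known, the best regret guarantee at confidence $1-\delta$ is thus

$$\Theta\!\left(\frac{\min\{K,M^r\}\,\ln(K/\delta)}{\Delta}\right).$$

This holds whether $\Delta$ bounds all gaps or only those of the winner. The optimal number of impressions is larger by a factor of order $1/\Delta$. Free pages improve neither worst-case quantity by more than a factor independent of $K,M,\Delta$ and $\delta$.

### 5.3 Realizable preference matrices

For a real matrix $D$, the *factorization norm* $\gamma_2(D)$ is the minimum of $\max_j\|u_j\|\cdot\max_k\|v_k\|$ over Euclidean vectors with $D_{jk}=\langle u_j,v_k\rangle$.

**THEOREM 3.** *Let $\Gamma=3^{n^2+2n}$.*

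*(a) The gap matrix of every problem has $\gamma_2$ norm at most $\Gamma$.*

*(b) Under B1 and B2, every skew-symmetric $K\times K$ matrix with $\gamma_2$ norm at most $c$ is the gap matrix of a cascade problem.*

*(c) In every problem and for every $\Delta>0$, at least $K^2e^{-\pi\Gamma/\Delta}$ ordered pairs $(j,k)$, counting those with $j=k$, have $|\Delta_{jk}|<\Delta$.*

A matrix with entries in $[-1,1]$ has $\gamma_2$ norm at most $\sqrt K$. So (b) shows that every tournament occurs, with gaps $c/\sqrt K$. Total orders allow larger gaps, because

$$\gamma_2\big([\operatorname{sign}(k-j)]_{j,k}\big)\le\lceil\log_2K\rceil.\tag{2}$$

To see this, write $j-1$ and $k-1$ in binary and split the matrix according to the first bit at which they differ. Each part is a direct sum of blocks with pattern $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, with rows and columns repeated, so its norm is at most one.

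Conversely, if all off-diagonal gaps are at least $\Delta$ in absolute value, then (c) gives $\Delta\le\pi\Gamma/\ln K$. Hence **the largest possible pairwise separation is $\Theta(1/\ln K)$**, and the range of $\Delta$ in Theorem 1 is optimal up to a constant.

The assumptions of [25] provide at least $2K/3$ rankers with no ties among them. Applying (c) to these gives $\Delta_{\min}\le\pi\Gamma/\ln(2K/3)$ for $K\ge3$. The factor $K/\Delta_{\min}^2$ in (1) is therefore $\Omega(K\ln^2K)$ on every such problem. This is a statement about the bound (1), and the actual regret of mergeRUCB may be smaller.

## 6. PROOFS OF THE GUARANTEES AND LIMITS

We prove Theorem 3 first, since Theorem 1 uses it. Two observations are needed throughout.

*Shortlists.* Both methods can be implemented as follows. Given the query, each side independently draws an ordered *shortlist* of $n$ documents, and it always places the first unplaced document of that list. For TD, the shortlist is the top $n$. For PI, give the documents independent exponential clocks with rates $\mathrm{rank}^{-\tau}$ and take the first $n$ to ring. Memorylessness shows that the placements have the correct distribution.

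For PI and $m\le n$, let $q_m$ be the probability that the first $m$ shortlist entries are the top $m$ documents in some order. Then

$$q_m\ge q:=\Big(n^\tau\sum_{k\ge1}k^{-\tau}\Big)^{-n}>0,$$

whatever the value of $M$.

*Independent labels.* If the labels are i.i.d. and independent of the rankings, the clicks are independent of the assignment. Since $a$ and $-a$ are equally likely, $\mathbf EY=0$.

### 6.1 Realizable matrices

The proof of Theorem 3 rests on two lemmas. The first provides three rankings whose expected outcomes do not cancel around a cycle. The second forces small entries in any skew-symmetric matrix of bounded norm.

**LEMMA 4.** *Under B1 and B2, there are rankings $\sigma^0,\sigma^1,\sigma^2$ and a label distribution for which*

$$\kappa:=\frac13\sum_{u\in\mathbb Z_3}\mathbf E\big[Y\text{ for }\sigma^u\text{ against }\sigma^{u+1}\big]$$

*is at least a positive constant independent of $M$.*

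**LEMMA 5.** *Let $D$ be a skew-symmetric $K\times K$ matrix and $\Delta>0$. At least $K^2e^{-\pi\gamma_2(D)/\Delta}$ of its entries have absolute value less than $\Delta$.*

PROOF OF LEMMA 4. For TD, make a single document relevant. Let $\sigma^0$ rank it first, $\sigma^1$ second and $\sigma^2$ below position $n$, and let the three top-$n$ sets be otherwise disjoint. Since $n\ge3$, a side gets a second pick with probability at least $1/2$. The three expected outcomes are therefore $\lambda_1$, at least $\lambda_1/2$, and $-\lambda_1$. So $\kappa\ge\lambda_1/6$.

For PI, put

$$\alpha=\lambda_1-\lambda_0>0,\qquad\beta=\lambda_1(1-s_1)-\lambda_0(1-s_0),\qquad\chi_S(x)=\prod_{d\in S}(1-2x_d).$$

Let $\theta(a)=\mathbf E[\chi_SY]$ when the page consists of the documents of $S$, the assignment is $a$, and the labels are independent and fair. Thus $2^n\theta(a)$ is the alternating sum of $\mathbf E[Y\mid x]$ over the labels on the page.

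Reading paths that leave before position $n$ do not depend on the last label, so they cancel in this sum. For the other paths, record the signed click count as the exponent of a variable $z$. Subtracting the case of label 1 from that of label 0 gives the factor $\alpha-\beta z^{a_k}$ at each position $k<n$, and the factor $\alpha(1-z^{a_n})$ at position $n$.

Let $f_m$ be the coefficient of $z^m$ in $\prod_{k<n}(\alpha-\beta z^{a_k})$. Replacing each power of $z$ in the full product by the sign of its exponent yields

$$2^n\theta(a)=\begin{cases}-\alpha(f_{-1}+f_0)&\text{if }a_n=1,\\ \alpha(f_0+f_1)&\text{if }a_n=-1.\end{cases}$$

In particular,

$$\theta(1,\dots,1)=-(\alpha/2)^n.\tag{3}$$

Now suppose $a$ has exactly one minus sign. If it is last, then

$$f_0+f_1=\alpha^{n-1}-(n-1)\alpha^{n-2}\beta.$$

In each of the other $n-1$ cases,

$$f_{-1}+f_0=-\alpha^{n-2}\beta+\alpha^{n-1}+(n-2)\alpha^{n-3}\beta^2.$$

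When we sum over these $n$ assignments, the terms linear in $\beta$ cancel:

$$\sum_{a\text{ with one minus}}\theta(a)=-2^{-n}(n-2)\,\alpha^{n-2}\big(\alpha^2+(n-1)\beta^2\big)<0.\tag{4}$$

Take three disjoint blocks of $\lfloor M/3\rfloor$ documents, and let $\sigma^u$ rank block $u$ first. Let $S$ consist of the top $n-1$ documents of $\sigma^0$ and the top document of $\sigma^1$. Give the labels density $1-\chi_S$ with respect to the uniform distribution.

The constant term of this density contributes nothing to $\mathbf EY$. The term $\chi_S$ contributes nothing if some document of $S$ is off the page. Hence, for any pair of rankings,

$$\mathbf EY=-\sum_a\theta(a)\,\mathbf P(\text{the assignment is }a\text{ and the page consists of }S).$$

Since $\tau>1$, a shortlist leaves its own block with probability $o(1)$ as $M\to\infty$. So the pairs $(\sigma^1,\sigma^2)$ and $(\sigma^2,\sigma^0)$ have $\mathbf EY=o(1)$. For $(\sigma^0,\sigma^1)$, the probability above is $2^{-n}q_{n-1}q_1+o(1)$ if $a$ has exactly one minus sign, and $o(1)$ otherwise. The lemma follows from (4) and $q_{n-1}q_1\ge q^2$. □

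PROOF OF LEMMA 5. Write $D_{jk}=\langle u_j,v_k\rangle$ with all squared norms at most $\gamma_2(D)$. By skew-symmetry, the complex vectors $(u_j+\mathrm iv_j)/\sqrt2$ have Gram matrix $B+\mathrm iD$, where $B$ is real and $|B_{jk}|\le\gamma_2(D)$.

Put $t_0=\pi/\Delta$. For $0\le t\le t_0$, the matrix $t_0B+\mathrm itD$ is a nonnegative combination of this Gram matrix and its conjugate, so it is positive semidefinite. By the Schur product theorem, so are its entrywise powers, and the entries of each power have a nonnegative sum. The zeroth power has sum $K^2$. Summing the exponential series gives

$$\sum_{j,k}e^{t_0B_{jk}}\cos(tD_{jk})\ge K^2.$$

Average this over $t\in[0,t_0]$ with the probability density $\frac\Delta2\sin(\Delta t)$. The average of $\cos(ty)$ is

$$\varphi(y)=\frac{\cos^2\big(\pi y/(2\Delta)\big)}{1-y^2/\Delta^2},\qquad\varphi(\pm\Delta)=0.$$

We have $\varphi\le1$ everywhere and $\varphi(y)\le0$ for $|y|\ge\Delta$. Therefore

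$$K^2\le e^{t_0\gamma_2(D)}\,\#\{(j,k):|D_{jk}|<\Delta\}.\qquad\square$$

PROOF OF THEOREM 3. (a) Fix a query, and let $U,V$ be the two shortlists. The outcome, averaged over assignments, is a function with values in $[-1,1]$ of the reactions along $U$, the reactions along $V$, and the $n^2$ bits $\mathbf 1\{U_k=V_l\}$. Extend this function by zero to impossible arguments, and expand it multilinearly in the bits. This expresses it as a linear combination of the terms

$$\mathbf 1\{U\text{ has reactions }\xi\}\;\mathbf 1\{V\text{ has reactions }\zeta\}\prod_{(k,l)\in I}\mathbf 1\{U_k=V_l\},$$

where $I\subseteq\{1,\dots,n\}^2$. Each coefficient has absolute value at most $2^{|I|}$, so these absolute values sum to at most $9^n3^{n^2}=\Gamma$.

Each term is an inner product of two vectors. The first is either zero or the standard basis vector indexed by the tuple $(U_k)_{(k,l)\in I}$, and the second is defined likewise from $V$. The shortlists are independent, so the expectation of the term is the inner product of the two expected vectors. Each of these has norm at most one and depends on only one ranker. The triangle inequality for $\gamma_2$, applied over terms and then over queries, proves (a).

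(b) Take the rankings and labels of Lemma 4. For a map $f$ from rankers to $\mathbb Z_3$, give $\rho_j$ the ranking $\sigma^{f(j)+u}$, where $u\in\mathbb Z_3$ is uniform and independent of the labels. Then $\mathbf EY$ for $\rho_j$ against $\rho_k$ equals $\kappa$, $-\kappa$ or $0$ according as $f(k)-f(j)$ is $1$, $-1$ or $0$.

Given $v,w\in\{\pm1\}^K$, place $\rho_j$ at the corner $(v_j,w_j)$ of a square. Merge a uniformly random pair of adjacent corners, and number the three resulting classes counterclockwise to obtain $f$. For counterclockwise neighbors, $\mathbf EY=3\kappa/4$. For equal corners it is zero. For opposite corners, two merges give $\kappa$ and two give $-\kappa$. This problem therefore has gap matrix

$$\frac{3\kappa}8\cdot\frac{vw^\top-wv^\top}2.$$

Grothendieck's inequality [7], in its dual form and with constant less than 2, states that every real matrix with $\gamma_2$ norm at most $1/2$ is a convex combination of matrices $vw^\top$ with sign vectors $v,w$. If the matrix is skew-symmetric, it is the same convex combination of the matrices $(vw^\top-wv^\top)/2$. Mixing problems mixes their gap matrices, so every skew-symmetric matrix of norm at most $3\kappa/16$ is realized.

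(c) Combine (a) with Lemma 5. □

### 6.2 The lower bound

The idea is to hide the winner's advantage in the joint relevance of its top $r$ documents. Interleaving responds to this signal, but a page that omits even one of these documents reveals nothing about it.

Let $N=\binom Mr$, and split the rankers into $\lceil K/N\rceil$ groups of size at most $N$. For each query, and independently across groups, give the members of a group uniformly random *distinct* $r$-sets of documents. Write $S_j$ for the set given to $\rho_j$. Given these sets, draw the $\sigma_j$ independently, each uniform among the rankings whose top $r$ documents form $S_j$.

For a parameter $0<p\le1/2$, extend the earlier notation by

$$\chi_S(x)=\prod_{d\in S}\frac{p-x_d}{1-p}\in[-1,1].$$

In problem $\mathcal Q_0$, the labels are i.i.d. Bernoulli($p$) and independent of the rankings, so every factor of $\chi_S$ has mean zero. In problem $\mathcal Q_i$, their conditional density with respect to $\mathcal Q_0$ is $1-\varepsilon\chi_{S_i}$, where $0<\varepsilon\le1/2$. Under $\mathcal Q_i$, comparing $\rho_j$ with $\rho_k$ has expected outcome $\varepsilon\omega_{jk}$, where

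$$\omega_{jk}=-\mathbf E_{\mathcal Q_0}[\chi_{S_i}Y].$$

**LEMMA 6.** *Under B1 and B2, there are constants $p,\omega>0$, independent of $K$ and $M$, such that $\omega_{ik}\ge3\omega$ and $|\omega_{jk}|\le\omega$ for all $j,k\ne i$.*

PROOF. Condition on $\sigma_i$ and on the shortlist of $\rho_i$. For $k\ne i$, the ranking $\sigma_k$ has density at most $N/(N-1)\le2$ with respect to a uniform ranking. So the shortlist of $\rho_k$ meets any given set of at most $n$ documents with probability at most $2n^2/M$.

If $S_i$ is not contained in the page, then $\chi_{S_i}Y$ has conditional mean zero. It follows that $|\omega_{jk}|\le4n^2/M$ for $j,k\ne i$.

Now compare $\rho_i$ with $\rho_k$. Except with probability $4n^2/M$, the shortlist of $\rho_k$ avoids both $S_i$ and the shortlist of $\rho_i$. In that case the page contains $S_i$ exactly when $a$ has $r$ plus signs and the first $r$ entries of $\rho_i$'s shortlist form $S_i$. The latter event has probability at least $2^{-n}q$ for PI and at least $1/2$ for TD.

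When both events occur, the documents credited to $\rho_i$ are exactly those of $S_i$. We bound the conditional mean of $-\chi_{S_i}Y$ in this situation.

- For PI, take $p=1/2$. By (3), the conditional mean is $(\alpha/2)^n$.
- For TD, it equals $-p^r\sum_{x'}(-1)^{|x'|}\mathbf E[Y\mid x']$, where $x'$ ranges over the labelings of $S_i$. If the other displayed documents were all non-relevant, then $\mathbf E[Y\mid x']$ would be $1-(1-\lambda_1)^{|x'|}$, and the expression would be $(p\lambda_1)^r$. They are all non-relevant with probability at least $1-np$, so the conditional mean is at least $p^r(\lambda_1^r-2^{r+1}np)$. Take $p=\lambda_1^r/(2^{r+2}n)$, which makes this positive.

In both cases $\omega_{ik}\ge4\omega-8n^2/M$ for a constant $\omega>0$. Choosing $M_0\ge8n^2/\omega$ finishes the proof. □

PROOF OF THEOREM 1. By (2) and Theorem 3(b), for small enough $c$ there is a cascade problem $\mathcal D$ with gaps $4\Delta\operatorname{sign}(k-j)$. Set $\varepsilon=4\Delta/\omega$, which is at most $1/2$ for small $c$, and define

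$$\mathcal P_i=\tfrac12\mathcal D+\tfrac12\mathcal Q_i,\qquad i=0,1,\dots,K.$$

For $i\ge1$, the gaps of $\mathcal P_i$ are $2\Delta\operatorname{sign}(k-j)+\Delta\omega_{jk}/\omega$. By Lemma 6, $\rho_i$ is the winner, the other rankers are ordered by index, and all gaps between distinct rankers have absolute value at least $\Delta$.

Suppose an evaluator names a ranker $\hat\imath$ after $T$ steps and errs with probability at most $\delta$ on each of $\mathcal P_1,\dots,\mathcal P_K$. We may tell it which mixture component each query came from, and reveal the labels of the displayed documents after each step. Write $\mathbf P_i$ and $\mathbf E_i$ for the resulting law and expectation under $\mathcal P_i$.

Say that a step *hits* $i$ if its query comes from the second component and its page contains $S_i$. Let $H_i(t)$ count the hits up to time $t$. In all other steps, the observations have the same conditional law under $\mathbf P_i$ and $\mathbf P_0$. The likelihood ratio is therefore

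$$\Lambda_i(t)=\prod_{\text{hits of }i\text{ up to time }t}\big(1-\varepsilon\chi_{S_i}(x)\big).$$

Each hit contributes at most $\varepsilon^2$ to the Kullback–Leibler divergence in either direction. This follows from $\mathbf E_{\mathcal Q_0}\chi_{S_i}=0$ and the bounds $u-u^2\le\ln(1+u)\le u$ for $|u|\le1/2$. We also use the data-processing inequality in the form

$$\mathrm{KL}(\mathbf P\,\|\,\mathbf P')\ge\mathbf P(F)\ln\frac1{\mathbf P'(F)}-\ln2\qquad\text{for every event }F.\tag{5}$$

Put $A'=\min\{K,N\}$, and let $J=\binom nr$ be the number of $r$-sets on a page. We may assume $N\ge4$.

*Step 1: dependence on $\delta$.* A page hits at most $J\lceil K/N\rceil\le2JK/A'$ rankers. At least $K/2$ indices satisfy $\mathbf P_0(\hat\imath\ne i)\ge1/2$, so one of them has $\mathbf E_0H_i(T)\le4JT/A'$. Apply (5) to $\mathbf P_0$, $\mathbf P_i$ and $F=\{\hat\imath\ne i\}$. Since $\delta\le1/16$,

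$$\frac{4JT\varepsilon^2}{A'}\ge\frac12\ln\frac1\delta-\ln2\ge\frac14\ln\frac1\delta.\tag{6}$$

*Step 2: dependence on $\ln K$ when $K\ge N^4$.* An adaptive evaluator can concentrate on promising rankers, so we stop counting hits once a ranker stands out. Let $F_i$ be the event that $\Lambda_i(t)\ge\sqrt K$ for some $t\le T$. Let $t_i$ be the first such time, or $T$ if there is none.

Ville's inequality gives $\mathbf P_0(F_i)\le K^{-1/2}$. Also,

$$\mathbf P_i(\hat\imath=i\text{ and not }F_i)\le\sqrt K\,\mathbf P_0(\hat\imath=i).$$

Averaging over $i$ shows that $\frac1K\sum_i\mathbf P_i(F_i)\ge1-\delta-K^{-1/2}\ge1/2$. Apply (5) to $\mathbf P_i$, $\mathbf P_0$ and $F_i$ on the history up to $t_i$, and average over $i$. Since $K\ge256$,

$$\frac{\varepsilon^2}K\sum_i\mathbf E_iH_i(t_i)\ge\frac14\ln K-\ln2\ge\frac18\ln K.\tag{7}$$

To bound the left side, put $v_i(t)=\Lambda_i(t-1)\mathbf 1\{t\le t_i\}$. This is determined before step $t$, is at most $\sqrt K$, and satisfies $\mathbf E_0v_i(t)\le1$. Given the past, the component, rankings and page at step $t$ have the same law under $\mathbf P_i$ and $\mathbf P_0$. Hence

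$$\sum_i\mathbf E_iH_i(t_i)=\sum_{t\le T}\mathbf E_0\sum_iv_i(t)\,\mathbf 1\{\text{step }t\text{ hits }i\}.$$

Fix the past and a step in the second component. Put $W_S=\sum_{i:S_i=S}v_i(t)$ and $\bar W=\sum_iv_i(t)/N$. Whatever page is displayed, the inner sum above is at most $J\max_SW_S$.

Each $W_S$ has mean $\bar W$ and is a sum over groups of independent variables in $[0,\sqrt K]$. Since $e^u\le1+2u$ on $[0,1]$, we have $\mathbf Ee^{W_S/\sqrt K}\le e^{2\bar W/\sqrt K}$. Summing over $S$ and using Jensen's inequality gives

$$\mathbf E\max_SW_S\le\sqrt K\ln N+2\bar W.$$

Now $\sqrt K\ln N\le K/N$ and $\mathbf E_0\bar W\le K/N$. So each step contributes at most $3JK/N$, and (7) yields

$$\frac{3JT\varepsilon^2}N\ge\frac18\ln K.\tag{8}$$

*Step 3: conclusion.* If $K<N^4$, then $\ln K\le4\ln A'\le4\ln(1/\delta)$, and we use (6) alone. Otherwise $A'=N$, and we combine (6) and (8). In both cases,

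$$T\ge\frac{A'\ln(K/\delta)}{80J\varepsilon^2}.$$

Since $A'\ge A/r^r$ and $\varepsilon=4\Delta/\omega$, this exceeds $T_0$ for small enough $c$. This proves (a).

For (b), let the evaluator name a ranker that it interleaved with itself most often in the first $T_0$ steps. If this guess is wrong, at least half of those steps cost at least $\Delta/2$ each. Now apply (a). □

### 6.3 The upper bound

Consider one call of Run. Write $\mathbf E_s$ for expectation given the history before its $s$-th step, and $G_t$ for the value of $G$ after $t$ steps. With $i_s,j_s$ the rankers compared at step $s$, put

$$\mu_s=\mathbf E_s\Delta_{1i_s},\qquad\nu_s=\mathbf E_s\Delta_{1j_s}.$$

Line 9 gives $\nu_s\ge\mu_s/2\ge0$. Note also that $b=\varepsilon T_m=\eta AT_m=L/\eta\ge4L$.

**LEMMA 7.** *Conditionally on the history before the run, with probability at least $1-5e^{-L}$ the following hold at every step $t$ of the run:*

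*(i) $|G_t-\sum_{s\le t}\mathbf E_sY_s|\le b$.*

*(ii) The regret of the run so far is at most $3\sum_{s\le t}\nu_s+L$.*

*(iii) If $1\in\mathcal V$, then $\sum_{s\le t}\nu_s\le G_t/2+6b$.*

PROOF. By the maximal Azuma–Hoeffding inequality, (i) fails with probability at most $2e^{-b^2/(2T_m)}=2e^{-AL/2}\le2e^{-L}$.

For adapted $X_s\in[0,1]$ we have $\mathbf E_se^{X_s}\le e^{2\mathbf E_sX_s}$. By Ville's inequality, except with probability $e^{-L}$,

$$\sum_{s\le t}X_s\le2\sum_{s\le t}\mathbf E_sX_s+L\qquad\text{for all }t.\tag{9}$$

The regret of step $s$ has conditional mean $(\mu_s+\nu_s)/2\le3\nu_s/2$, so (9) gives (ii).

For (iii), we first show that $\sum_h\bar P(h)\le A$. The bound $K$ is immediate. For the bound $M^r$, replace each placement probability of the first ranker by one. For a fixed assignment, sum over pages from the last position to the first. Each of the at most $r$ plus positions contributes a factor of at most $M$, and each minus position contributes a factor of one. Averaging over assignments proves the claim.

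Let $Z=\bar P(h)/(Q(h)+\eta\bar P(h))$, so that $\eta Z\in[0,1]$. Given the past, the query and the opponent, $h$ has law $Q$. Hence $\mathbf E_sZ\le A$. Moreover,

$$\sum_kw_k\hat\ell_k=\ell(1-\eta Z)\ge\ell-\eta Z,\qquad\sum_kw_k\hat\ell_k^2\le Z.$$

The standard inequality for exponential weights with nonnegative losses, with the step index suppressed, is

$$\sum_{s\le t}\sum_kw_k\hat\ell_k\le\sum_{s\le t}\hat\ell_1+\frac{\ln K}\eta+\frac\eta2\sum_{s\le t}\sum_kw_k\hat\ell_k^2.$$

Applying (9) to $\eta Z$ and using $\ln K\le L$, we obtain

$$\frac{t-G_t}2=\sum_{s\le t}\ell\le\sum_{s\le t}\hat\ell_1+b+\frac32(2b+L).\tag{10}$$

It remains to bound $\sum_{s\le t}\hat\ell_1$, which we do as in [16]. Put $u=\eta\ell P_1(h)/Q(h)$. Since $\bar P\ge\ell P_1$, we have $\eta\hat\ell_1\le u/(1+u)\le\ln(1+u)$. Importance weighting gives $\mathbf E_su=\eta(\frac12-\nu_s)$, so $\mathbf E_se^{\eta\hat\ell_1}\le e^{\eta(1/2-\nu_s)}$. By Ville's inequality, except with probability $e^{-L}$,

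$$\sum_{s\le t}\hat\ell_1\le\frac t2-\sum_{s\le t}\nu_s+b\qquad\text{for all }t.$$

Substituting this into (10) proves (iii). The failure probabilities total at most $5e^{-L}$. □

PROOF OF THEOREM 2. The conclusions of Lemma 7 hold for all runs, except with probability $\sum_m10\delta/(20Km^2)\le\delta$. Assume that they hold. The stopping rule ensures $|G_t|\le13b$. We distinguish three kinds of run.

1. *No champion.* Here $\mathbf E_sY_s=0$, so $|G_t|\le b$ and the run lasts $T_m$ steps. By (ii) and (iii), its regret is at most $20b$.
2. *Champion $g\ne1$.* By (iii), $G_t\ge-12b$, so the algorithm does not commit. By (ii) and (iii), the regret is at most $38b$.
3. *Champion $g=1$.* Here $\mathbf E_sY_s=-\mu_s=-2\nu_s$. By (i), $\sum_{s\le t}\nu_s\le7b$, so the regret is again at most $38b$.

Consider a stage with $\varepsilon<\Delta/40$. If it nominated $g\ne1$, at least half of the $2T_m$ selections in its first run would be suboptimal. That run would have regret at least $\Delta T_m/2>20b$, a contradiction. So $g=1$.

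In the second run of this stage, $\mu_s\ge\Delta$, and (i) gives $G_t\le b-\Delta t$. Since $\Delta T_m>40b$, the run ends with $G<-12b$ and the algorithm commits.

The last stage $m$ therefore has $2^m\le80/\Delta$, and its value of $L$ is $\mathcal O(L_*)$. Each stage has regret at most $58AL/\varepsilon$ and length at most $2AL/\varepsilon^2$. Summing the two geometric series proves the bounds. With the initialization for known $\Delta$, the first stage is the last, and $L=\mathcal O(\ln(K/\delta))$. □

## 7. CONCLUSION

We determined how far the guarantee of mergeRUCB can be improved when the evaluator has access to rankings and clicks. For fixed page length and in the range of Theorem 1, the factor $K$ can be replaced by $\min\{K,M^r\}$ and by nothing of smaller order. Pairwise interleaving already attains this. Interleaving can produce every tournament, but it cannot separate all pairs of rankers by more than order $1/\ln K$.

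The constants in our constructions and in Theorem 3 deteriorate quickly with $n$. The results thus describe growth in $K$ and $M$, and they do not give useful numerical bounds for a few hundred rankers. The hard problems also rely on correlations among relevance labels, so they do not rule out large gains from multileaving on more benign data.

Three questions remain open: the sharp dependence on $n$, the team draft lower bound when non-relevant documents are sometimes clicked, and which assumptions on relevance lower the exponent $r$.
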